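# A Counting Proof of Convergence for Evolution Strategies with the Modified 1/5-Success Rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Greenwood and Zhu (2001) modified the 1/5-success rule so that an evolution strategy (ES) enlarges its mutations when progress stops. Their convergence theorem concerns a measurable function on a bounded set that attains its minimum and takes values arbitrarily near it on sets of positive measure. If only improvements larger than a fixed $\varepsilon>0$ are accepted and counted as successes, the (1+1)-ES comes within $\varepsilon$ of the minimum with probability one. We give a shorter proof under the same hypotheses. The probabilities of an update have a finite sum and are eventually constant, so they are eventually zero. No lower estimate of any probability is needed. One further inequality gives the companion theorem for the non-elitist ES.

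**Keywords**

Convergence, evolution strategies, self-adaptation, 1/5-success rule

## 1 Introduction

An evolution strategy that adapts its step size may shrink it so quickly that it never leaves a local minimum. Rudolph (1999) showed that this can happen under the 1/5-success rule of Rechenberg (1973). Greenwood and Zhu (2001) responded by doubling the step size whenever successes become rare. For measurable objective functions on bounded sets with no isolated optimal value (condition (iv) below), and with a positive threshold on what counts as a success, they proved global convergence to within that threshold.

Their proof fixes a parent that is not yet a solution, constructs a target set for it, and shows that the target cannot be missed forever. This is repeated after every update. In this paper we instead count the updates of the whole run at once. The count is bounded, so the probabilities of an update form a convergent series. The terms of this series eventually stop changing, so they must vanish, and the theorem follows. The only limit theorem used is monotone convergence.

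Section 2 reviews earlier work, Section 3 contains the proofs, and Section 4 compares them with their predecessors.

## 2 Background

In a (1+1)-ES one parent produces one offspring by a random mutation, and the two compete for survival. In a (1,λ)-ES the best of λ offspring succeeds the parent even if it is worse. The scale of the mutations is the step size $\sigma$.

The classical way to prove global convergence is to show that a set of nearly optimal points is hit. Solis and Wets (1981) assume that the product of the probabilities of missing the set is zero. Rudolph (1996) gives conditions of this kind for elitist algorithms in general spaces, and Noonan and Zhigljavsky (2022, Theorem 1) state a Borel–Cantelli version. The same approach appears in recent work on threshold acceptance (Zhou and Jiang, 2026). The proof of Greenwood and Zhu belongs to this family, and we know of no later proof of their theorem.

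A second tradition adds up expected progress and observes that the total is finite. Examples are the martingale analysis of Rudolph (1994) and the work of Glasmachers (2017), who measures progress by the volume of a sublevel set. Glasmachers and, more recently, He (2026) treat success rules without the doubling step and obtain critical limit points or vanishing gradients.

We borrow from both traditions. The bound on the number of updates, and the fact that stagnation drives $\sigma$ to its ceiling, are due to Greenwood and Zhu. The passage from a bounded count to a finite sum of conditional probabilities is an elementary case of Lévy's extension of the Borel–Cantelli lemmas (Williams, 1991), and we prove it in one line. Our contribution is to notice that for this algorithm the terms of the sum become constant, which removes the need to estimate them.

## 3 The Modified 1/5-Success Rule and its Convergence

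We treat the elitist algorithm first, since it is the subject of the main theorem, and then the non-elitist one.

### 3.1 The Elitist (1+1)-ES

Let $E\subset\mathbb R^N$ be bounded, with diameter $D$, and let $m$ denote Lebesgue measure. The hypotheses are those of Greenwood and Zhu:

(i) $E$ is Lebesgue measurable;

(ii) $f:E\to\mathbb R$ is measurable;

(iii) $f$ attains a minimum value $f^*$ on $E$;

(iv) $m(\{z\in E: f(z)\le f^*+a\})>0$ for every $a>0$.

Write $L(u)=\{z\in E:f(z)<u\}$. We use condition (iv) in the form

$$m(L(u))=0\quad\Longrightarrow\quad u\le f^*. \tag{1}$$

Indeed, if $u>f^*$, then $L(u)$ contains the set in (iv) with $a=(u-f^*)/2$.

Fix an error bound $\varepsilon>0$, a first parent $x_1\in E$ and a first step size $\sigma_1>0$. (A random start is handled by conditioning on it.) In generation $t$ the offspring is $x_t+\sigma_tZ_t$, where the $Z_t$ are independent standard normal vectors. Let $\varphi_\sigma$ be the density of $\sigma Z_t$.

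An *update* occurs when the offspring lies in $L(f(x_t)-\varepsilon)$, that is, when it is feasible and improves on its parent by more than $\varepsilon$. It then becomes $x_{t+1}$. Otherwise $x_{t+1}=x_t$.

The step size changes only at the end of each block of $n\ge5$ generations. With $p_s$ the fraction of generations in the block that produced an update, and $c=0.85$, the rule is

$$\sigma\leftarrow\begin{cases}\min(\sigma/c,D)&\text{if }p_s>1/5,\\ \sigma&\text{if }p_s=1/5,\\ c\,\sigma&\text{if }1/20\le p_s<1/5,\\ \min(2\sigma,D)&\text{if }p_s<1/20.\end{cases}\tag{2}$$

Thus successes are identified with updates, as they are in Greenwood and Zhu's proof. Likewise, convergence has their meaning: the algorithm settles at a point whose value is within $\varepsilon$ of $f^*$.

**Theorem 1** (Greenwood and Zhu). *Let $E$ be bounded, let $(f,E)$ satisfy (i)–(iv), and let $\varepsilon>0$. With probability one, the parent in the (1+1)-ES above is eventually equal to a point $x$ with $f(x)\le f^*+\varepsilon$.*

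*Proof.* Each update lowers $f$ by more than $\varepsilon$, so no run has more than $K=(f(x_1)-f^*)/\varepsilon$ updates. Since $Z_t$ is independent of the past, the conditional probability of an update in generation $t$ is¹

$$q_t=\int_{L(f(x_t)-\varepsilon)}\varphi_{\sigma_t}(z-x_t)\,dz .$$

Hence $\mathbb E\sum_t q_t=\mathbb E[\text{number of updates}]\le K$, and so $\sum_t q_t<\infty$ with probability one.

In every run, once the updates have ceased, the parent stays at some point $x$ and rule (2) doubles $\sigma$ until it stays at $D$. From then on $q_t$ is constant. If the series converges, that constant is zero:

$$\int_{L(f(x)-\varepsilon)}\varphi_D(z-x)\,dz=0 .$$

The integrand is positive, so $m(L(f(x)-\varepsilon))=0$. By (1), $f(x)\le f^*+\varepsilon$. □

Two features of the proof deserve comment. First, we never condition on the time of the last update, which depends on the future. Independence is used only at fixed generations $t$, and the second paragraph of the proof concerns one run at a time.

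Second, normality plays no role. The $Z_t$ may have any common density for which $\varphi_D(z-x)>0$ whenever $x,z\in E$. It need not be continuous or bounded away from zero. The proof therefore also gives Greenwood and Zhu's extension to nowhere vanishing densities, including Cauchy mutations.

¹ We work on a complete probability space. Every offspring has an absolutely continuous distribution, so Lebesgue measurability of $E$ and $f$ suffices to make $x_t$, $f(x_t)$ and $\sigma_t$ random variables. The integral is a Borel function of these three by Tonelli's theorem.

### 3.2 The Non-Elitist (1,λ)-ES

Now each generation has $\lambda$ offspring $x_t+\sigma_tZ_{t,j}$, with all $Z_{t,j}$ independent and standard normal. The best offspring in $E$ becomes $x_{t+1}$, ties being broken by index. Greenwood and Zhu take all parents to lie in $E$. To ensure this we keep the old parent if no offspring is feasible, although any other choice in $E$ that does not depend on future mutations would do.

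Progress is recorded by the *tracking sequence*

$$v_1=f(x_1),\qquad v_{t+1}=\min(v_t,f(x_{t+1})).$$

An update now means that $f(x_{t+1})<v_t-\varepsilon$, and rule (2) is applied to the fraction of these updates. Greenwood and Zhu define $v_t$ as above, but their proof treats it as changing only at updates. We cover both readings.

**Theorem 2** (Greenwood and Zhu). *Let $E$ be bounded, let $(f,E)$ satisfy (i)–(iv), and let $\varepsilon>0$. In the (1,λ)-ES above, $v_t\to f^*$ with probability one. If $v_t$ is instead lowered only at updates, then $\lim v_t\le f^*+\varepsilon$ with probability one.*

*Proof.* In either version $v_t$ is nonincreasing and has a limit $v\ge f^*$. There are finitely many updates, so in every run $\sigma_t=D$ for all large $t$.

Take any $\eta>0$ in the first version, and $\eta=\varepsilon$ in the second. Put

$$q_t=\int_{L(v_t-\eta)}\varphi_{\sigma_t}(z-x_t)\,dz .$$

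This is the conditional probability that the first offspring of generation $t$ lies in $L(v_t-\eta)$. That event forces $v_{t+1}<v_t-\eta$, so it occurs at most $(v_1-f^*)/\eta$ times. Taking expectations as before, $\sum_tq_t<\infty$ with probability one.

Let $\kappa>0$ be the minimum of $\varphi_D$ on the closed ball of radius $D$ about the origin. Since $x_t\in E$ and $v_t\ge v$,

$$q_t\ge\kappa\, m(L(v-\eta))\qquad\text{for all large }t .$$

The right side does not depend on $t$, so it is zero whenever the series converges. By (1), $v\le f^*+\eta$ with probability one. In the first version, apply this to $\eta=1,1/2,1/3,\dots$ to obtain $v=f^*$. □

This proof also applies to a (1+1)-ES that accepts every feasible improvement but counts only those larger than $\varepsilon$ as successes. There $v_t=f(x_t)$, so $f(x_t)\to f^*$ with probability one.

## 4 Comparison with Earlier Proofs

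Both proofs of Theorem 1 use the bound on the number of updates, the growth of $\sigma$ during stagnation, and the positivity of the density. The original proof then needs four further steps:

1. It chooses a margin $\alpha$ and a target set $A$, both depending on the current parent.
2. It assumes, for a contradiction, that this parent is never replaced.
3. It bounds the probability of a long run of failures by a product and passes to the limit.
4. It applies the conclusion again after each update, which implicitly restarts the process at a random time.

Our proof replaces all four by the inequality $\mathbb E\sum_tq_t\le K$. In Theorem 2, the same inequality also replaces the products over offspring and over generations.

One could instead try to deduce Theorem 1 from the general hitting criteria of Section 2. That route needs a target set, lower bounds on the probability of hitting it, and a limit over shrinking targets. It also relies on the criterion itself, whose proof contains a product bound or a Borel–Cantelli lemma. The proof in Section 3.1 uses none of these.

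## 5 Conclusion

We have reproved the two convergence theorems of Greenwood and Zhu under their own hypotheses: a bounded search space, conditions (i)–(iv), and a positive threshold for success. The elitist theorem reduces to the fact that a convergent series with eventually constant terms ends in zeros. The non-elitist theorem needs in addition only a lower bound on the mutation density. Like the original results, ours give no rate of convergence and make no claim about the rule with threshold $\varepsilon=0$.
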